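# Coherent Ergodic-Risk Constraints in Linear Quadratic Control: Optimal Synthesis over All Admissible Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ergodic-risk criterion of Talebi and Li is the limit in distribution of $S_t/\sqrt t$, where $S_t$ accumulates the unpredictable part of a risk functional. Under stabilizing affine feedback this limit is Gaussian, so a coherent risk constraint on it reduces to a variance constraint. We solve the constrained linear quadratic problem without this reduction, over all history-dependent randomized policies, including those for which $S_t/\sqrt t$ has several limit laws.

We assume stabilizable dynamics, positive definite cost weights, nondegenerate i.i.d. noise with a finite fourth moment, and a quadratic risk functional of the state alone. The risk level lies strictly between its infimum over affine policies and its value under LQR. For every law-invariant coherent risk measure in Kusuoka form that is positive and finite on the standard normal law, the optimal cost is the value of a convex program in one scalar function. Strong duality holds, and every affine policy is strictly suboptimal. For measures with bounded spectrum, such as CVaR, the optimum is attained by scheduling Riccati gains on the running value of $S_t/\sqrt t$. This policy is asymptotically unique in mean square, and its limit law is not Gaussian. Finally, lowering CVaR at tail probability $\alpha$ by a fixed fraction in the above range costs affine policies a fixed premium. The optimal premium is $\alpha^{\kappa+o(1)}$ as $\alpha\to0$, with an explicit $\kappa\in(0,1)$.

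**Key words.** Ergodic-risk Criterion; Coherent Risk Measures; Linear Quadratic Regulator (LQR); Heavy-tailed Noise; Strong Duality

**AMS subject classifications.** 93E20, 60F05

## 1. Introduction

A controller with good average performance can still let large fluctuations accumulate. The classical remedy is to exponentiate the cost [19], which is not possible under heavy-tailed noise. Tsiamis et al. [17] instead constrained the predictive variance of the state cost and showed that an affine policy is optimal for that constraint. Infinite-horizon policy optimization [20] and temporally coupled constraints [18] followed. See also [16] for recent mean–variance design.

Talebi and Li [14, 15] put predictive variance in a distributional framework. They sum the unpredictable parts of a risk functional into a martingale $S_t$ and call the limit $C_\infty$ of $S_t/\sqrt t$ the *ergodic-risk criterion*. They propose to minimize the average cost subject to $\varrho(C_\infty)\le r$ for a coherent risk measure $\varrho$. As this constraint is hard to handle directly, they work with stabilizing affine policies, for which $C_\infty$ is normal, and constrain a variance. This leaves open the optimal cost and the optimal policy for the coherent constraint itself.

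There is reason to expect a different answer. The nonlinear central limit theorem [13] and its bandit versions [5, 6] show that adapting the variance to the running sum produces non-Gaussian limits. The closest result is due to Chen, Epstein and Zhang [6]. They maximize an expected utility of the mean payoff and the normalized innovations over finitely many independent arms, and show that switching can beat every single arm. Feedback on the accumulated cost is also familiar in risk-averse control [1, 3], and optimality in distribution for the LQR cost itself is studied in [2]. These works do not treat an average-cost constrained optimal control problem (COCP) in which one policy must meet a coherent constraint at all large times.

In this paper we solve that problem for quadratic risk functionals of the state, under Assumptions 2.1, 2.2 and 3.1 and for risk levels in the range (3.7). The contributions are as follows.

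i) **The COCP over all policies** (Section 2). We impose the constraint on every limit law of $S_t/\sqrt t$. The existence of $C_\infty$ is therefore not assumed.

ii) **Optimal value, strong duality and optimal policy** (Section 3). The optimal cost is the value of a convex program that assigns a standard deviation to each *rank* of the running risk. For measures with bounded spectrum we construct an optimal policy and prove that every optimal policy tracks it in mean square. Optimality then forces $C_\infty$ to exist.

iii) **The price of affine policies** (Section 4). Affine policies are never optimal. For CVaR at a small tail probability, their premium over LQR exceeds the optimal premium by a polynomial factor, whose exponent we determine.

iv) **An explicit controller for CVaR** (Section 5). It is most cautious when the running risk is at its value-at-risk, and it returns to LQR far from that point on either side.

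The Riccati policies that we schedule are those of [14, 17, 20]. The diffusion behind our limit theorem is a time change of the self-similar martingale of Madan and Yor [12], and our block recursion resembles the decreasing-step scheme of [11]. The lower bound adapts the convexity argument of the stochastic maximum principle [4]. It uses the fact that the risk increments are affine in the state and input, so input-dependent risk functionals are not covered.

## 2. Problem Setup

Consider the system and stage cost
$$X_{t+1}=AX_t+BU_t+\xi_{t+1},\qquad c(x,u)=x^\intercal Qx+u^\intercal Ru,$$
with a deterministic initial state. The risk functional is $g(x)=x^\intercal Q^cx$. In the notation of [14], $\xi_t=HW_t$ and $R^c=0$.

**Assumption 2.1.** The pair $(A,B)$ is stabilizable, $Q,R\succ0$, and $0\ne Q^c\succeq0$. The $\xi_t$ are i.i.d. with mean zero, covariance $\Sigma\succ0$ and finite fourth moment. Their law is not singular with respect to Lebesgue measure.

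**Notation:** A policy $\pi$ is *admissible* if each $U_t$ is square integrable and $(\xi_t,U_t)$ is adapted to a filtration $(\mathcal F_t)$ with $\xi_{t+1}$ independent of $\mathcal F_t$. Memory and randomization are allowed. We write $z=(x,u)$, $\hat z=Ax+Bu$, $Z_t=(X_t,U_t)$, and
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,c(Z_t).$$
The standard normal law is $\mathcal N$, and $\|\cdot\|_p$ is the $L^p$ norm. For a law $\mu$ on $\mathbb R$, let $\bar\mu(y)=\mu((y,\infty))$ and let $q_\mu(\tau)$ be its $(1-\tau)$-quantile.

### 2.1. Ergodic-risk and Coherent Risk Measures

Following [14], let $C_t=g(X_t)-\mathbb E[g(X_t)\mid\mathcal F_{t-1}]$ and $S_t=\sum_{s=1}^tC_s$. Then $C_{t+1}=C(Z_t,\xi_{t+1})$, where
$$C(z,\xi)=2\hat z^\intercal Q^c\xi+\big(\xi^\intercal Q^c\xi-\operatorname{tr}[Q^c\Sigma]\big)\tag{2.1}$$
is affine in $z$. Put $v(z,z')=\mathbb E[C(z,\xi)C(z',\xi)]$ and $v(z)=v(z,z)$. Explicitly,
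$$v(z)=\hat z^\intercal\Xi\hat z+2b^\intercal\hat z+\operatorname{Var}(\xi^\intercal Q^c\xi),\qquad \Xi=4Q^c\Sigma Q^c,\quad b=2Q^c\,\mathbb E[\xi\,\xi^\intercal Q^c\xi].$$
A nonnegative quadratic polynomial attains its infimum, and the level sets of $g$ are Lebesgue-null. Hence $\inf_zv(z)>0$.

A *spectrum* is a bounded nonincreasing probability density $\phi$ on $(0,1)$. For laws with finite mean, consider
$$\varrho(\mu)=\sup_{\phi\in\Phi}\varrho_\phi(\mu),\qquad\varrho_\phi(\mu)=\int_0^1\phi(\tau)q_\mu(\tau)\,d\tau,\tag{2.2}$$
where $\Phi$ is a convex set of spectra. This is Kusuoka's form [10] of a law-invariant coherent risk measure.

We say that $\varrho$ has *bounded spectrum* if $\Phi$ is uniformly bounded. An example is $\mathrm{CVaR}_\alpha$, with $\Phi=\{\alpha^{-1}\mathbf 1_{(0,\alpha)}\}$. The entropic value-at-risk has the form (2.2) but does not have bounded spectrum.

**Assumption 2.2.** The measure $\varrho$ has the form (2.2), and $0<\varrho(\mathcal N)<\infty$.

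### 2.2. The Coherent Ergodic-risk COCP

If $J(\pi)<\infty$, then $\mathbb ES_t^2=\sum_{s<t}\mathbb Ev(Z_s)=O(t)$. The laws of $S_t/\sqrt t$ are therefore tight, and we define
$$\varrho_\infty(\pi)=\sup\{\varrho(\mu):\mu\text{ is a weak limit point of the laws of }S_t/\sqrt t\}.$$
This equals $\varrho(C_\infty)$ whenever $C_\infty$ exists. For bounded spectrum it equals $\limsup_t\varrho(S_t/\sqrt t)$, by uniform integrability. Our problem is
$$V(r)=\inf\{J(\pi):\pi\text{ admissible},\ J(\pi)<\infty,\ \varrho_\infty(\pi)\le r\}.\tag{2.3}$$

## 3. Solution of the Coherent Ergodic-risk COCP

The solution involves a family of Riccati policies, a rule for scheduling them, and a convex program. We introduce these before stating the main theorem.

For $\lambda\ge0$, let $\Pi_\lambda$ be the stabilizing solution of the discrete Riccati equation with weights $(Q+\lambda\Xi,R)$. Set
$$R_\lambda=R+B^\intercal\Pi_\lambda B,\quad K_\lambda=-R_\lambda^{-1}B^\intercal\Pi_\lambda A,\quad \eta_\lambda=\lambda\big(\mathrm{Id}-(A+BK_\lambda)^\intercal\big)^{-1}b,$$
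$$\pi_\lambda(x)=K_\lambda x-R_\lambda^{-1}B^\intercal\eta_\lambda,\qquad h_\lambda(x)=x^\intercal(\Pi_\lambda-\lambda\Xi)x+2(\eta_\lambda-\lambda b)^\intercal x.$$
Let $\mathsf j(\lambda)$ and $\mathsf s(\lambda)^2$ be the stationary means of $c$ and $v$ under $\pi_\lambda$, with $\mathsf s(\lambda)>0$. Completing the square gives
$$c(z)+\lambda v(z)+\mathbb Eh_\lambda(\hat z+\xi)-h_\lambda(x)=\mathsf j(\lambda)+\lambda\mathsf s(\lambda)^2+|u-\pi_\lambda(x)|_{R_\lambda}^2.\tag{3.1}$$
These objects are real analytic in $\lambda$. This follows from the implicit function theorem, since the linearized Riccati equation is a stable Lyapunov equation.

By (3.1), $\pi_\lambda$ minimizes the stationary mean of $c+\lambda v$ among stabilizing affine policies. Consequently $\mathsf s$ is nonincreasing. Put
$$J_{\rm LQR}=\mathsf j(0),\qquad\sigma_+=\mathsf s(0),\qquad\sigma_-=\lim_{\lambda\to\infty}\mathsf s(\lambda)>0.$$
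Then $\sigma_-^2$ is the infimum of the stationary mean of $v$ over stabilizing affine policies.

**Assumption 3.1.** LQR does not already minimize this mean; that is, $\sigma_-<\sigma_+$.

By analyticity, $\mathsf s$ is then strictly decreasing. Define the *frontier* $f$ on $(\sigma_-,\sigma_+]$ by $f(\mathsf s(\lambda))=\mathsf j(\lambda)$. Extend it to $\sigma_-$ by its limit, which may be infinite.

A *schedule* is a bounded Lipschitz function $\lambda:\mathbb R\to[0,\infty)$. The *scheduled policy* $\pi[\lambda]$ is
$$U_t=\pi_{\lambda(y_j)}(X_t)\quad\text{for }j^2\le t<(j+1)^2,\qquad y_j=S_{j^2}/j,\quad y_0=0.\tag{3.2}$$

A *profile* is a measurable function $\sigma:(0,1)\to(0,\infty)$ that is bounded and bounded away from zero. By Lemma 3.4 below, it determines a unique positive solution $\Lambda=\Lambda[\sigma]$ of
$$-\Lambda\Lambda''=\sigma^2\quad\text{a.e. on }(0,1),\qquad\Lambda(0)=\Lambda(1)=0.\tag{3.3}$$
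Let $\mu[\sigma]$ be the centered law with $q_{\mu[\sigma]}=\Lambda'$. Thus $\Lambda(\tau)/\tau$ is its $\mathrm{CVaR}_\tau$. We abbreviate $\varrho[\sigma]=\varrho(\mu[\sigma])$, and likewise
$$\varrho_\phi[\sigma]=\int_0^1\phi\,\Lambda'\,d\tau=\int_{(0,1)}\Lambda\,d(-\phi)\ge0.\tag{3.4}$$
With $\mathcal S$ the set of profiles valued in $[\sigma_-,\sigma_+]$, the program is
$$P(r)=\inf\Big\{\int_0^1f(\sigma(\tau))\,d\tau:\ \sigma\in\mathcal S,\ \varrho[\sigma]\le r\Big\}.\tag{3.5}$$
For $\beta>0$ and $\phi\in\Phi$ we also set
$$d(\beta,\phi)=\inf_{\sigma\in\mathcal S}\Big\{\int_0^1f(\sigma)\,d\tau+\beta\varrho_\phi[\sigma]\Big\}.\tag{3.6}$$

**Theorem 3.2.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold, and*
$$\sigma_-\,\varrho(\mathcal N)<r<\sigma_+\,\varrho(\mathcal N).\tag{3.7}$$

*(i) The program (3.5) is convex, has a unique minimizer $\sigma^*$, and $V(r)=P(r)$. This value is approached by feasible scheduled policies.*

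*(ii) Strong duality holds: for some $\beta>0$,*
$$V(r)=\inf_{\pi:\,J(\pi)<\infty}\{J(\pi)+\beta(\varrho_\infty(\pi)-r)\}.$$

*(iii) If $\varrho$ has bounded spectrum, put $\mu^*=\mu[\sigma^*]$. Then $\lambda^*(y)=\mathsf s^{-1}(\sigma^*(\bar\mu^*(y)))$ agrees a.e. with a schedule, and $\pi[\lambda^*]$ is optimal for (2.3). Its limit law is $\mu^*$, which is not Gaussian.*

*(iv) In case (iii), let $Z_t^*$ be the trajectory of $\pi[\lambda^*]$. Every optimal policy driven by the same noise satisfies*
$$\frac1T\sum_{t<T}\mathbb E|Z_t-Z_t^*|^2\to0\qquad\text{and}\qquad S_t/\sqrt t\xrightarrow{d}\mu^*.$$

In the rest of this section the three assumptions are in force. We first analyze the program (Section 3.1). We then state a limit theorem for scheduled policies (Section 3.2) and a lower bound for arbitrary policies (Section 3.3). Section 3.4 proves these two results and Theorem 3.2.

### 3.1. Setting up the Convex Program

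The three lemmas below are proved in Appendix A.

**Lemma 3.3.** *Let $z^*=(x^*,\pi_\lambda(x^*))$. For every $z$,*
$$\begin{aligned}&c(z)-c(z^*)-c(z-z^*)+2\lambda\,[v(z,z^*)-v(z^*)]\\&\qquad=\nabla h_\lambda(x^*)^\intercal(x-x^*)-\mathbb E\nabla h_\lambda(\hat z^*+\xi)^\intercal(\hat z-\hat z^*).\end{aligned}\tag{3.8}$$
*The frontier $f$ is strictly convex and strictly decreasing. For each $\lambda\ge0$, the unique minimizer of $\sigma\mapsto f(\sigma)+2\lambda\mathsf s(\lambda)\sigma$ on $[\sigma_-,\sigma_+]$ is $\mathsf s(\lambda)$.*

Let $I(\tau)$ be the standard normal density evaluated at its $\tau$-quantile. It satisfies $-II''=1$ and $I(\tau)=I(1-\tau)$, and $I(\tau)\sim\tau\sqrt{2\log(1/\tau)}$ as $\tau\to0$. Solutions and supersolutions of (3.3) are understood to be continuous on $[0,1]$ and positive inside, with locally absolutely continuous derivative.

**Lemma 3.4.** *(i) For every profile, (3.3) has a unique solution. The map $\sigma\mapsto\Lambda[\sigma]$ is monotone and positively homogeneous, and $\Lambda[1]=I$.*

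*(ii) Let $\mu=\mu[\sigma]$ and $a(y)=\sigma(\bar\mu(y))^2$. Then $\mu$ has a bounded positive density $p$, and*
$$a(y)p(y)=\int_y^\infty y'p(y')\,dy',\qquad p(y)\propto\frac1{a(y)}\exp\Big(-\int_0^y\frac{y'}{a(y')}\,dy'\Big).\tag{3.9}$$

*(iii) For $\sigma,\tilde\sigma\in\mathcal S$,*
$$\varrho[\tilde\sigma]\le\varrho[\sigma]+\frac1{\sigma_-}\int_0^1(\tilde\sigma^2-\sigma^2)^+\,\frac{1-\tau}{I(\tau)}\,d\tau.\tag{3.10}$$

The first identity in (3.9) says that $a$ is the Stein kernel of $\mu$. The next lemma gives an exact tangent formula for the risk.

**Lemma 3.5.** *Fix a spectrum $\phi$ and a profile $\sigma_0$. Let $\Lambda_0=\Lambda[\sigma_0]$, and let $\mu$ and $a$ be its law and kernel. There is a bounded nondecreasing function $\chi$, with $\chi'$ bounded and Lipschitz and $|y\chi'(y)|\le\|\phi\|_\infty$, such that*
$$\chi+y\chi'-a\chi''=\phi(\bar\mu(y))\quad\text{a.e.}\tag{3.11}$$
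*Put $w=\chi'\circ\Lambda_0'\ge0$. For every profile $\sigma$, with $\Lambda=\Lambda[\sigma]$,*
$$\varrho_\phi[\sigma]=\int_0^1w\Big[2\sigma_0\sigma+\Big(\sigma\sqrt{\Lambda_0/\Lambda}-\sigma_0\sqrt{\Lambda/\Lambda_0}\Big)^2\Big]d\tau.\tag{3.12}$$

**Proposition 3.6.** *The functionals $\varrho_\phi[\cdot]$ and $\varrho[\cdot]$ are convex and weakly lower semicontinuous on $\mathcal S\subset L^2(0,1)$. Problem (3.6) has a unique minimizer $\sigma_0$. With $a$ and $\chi$ as in Lemma 3.5, $\lambda=\beta\chi'$ is a schedule and $a(y)=\mathsf s(\lambda(y))^2$ a.e.*

*Proof.* By (3.12), at every profile $\varrho_\phi[\cdot]$ has a continuous linear minorant that touches it. It is therefore a supremum of continuous linear functionals, and so is $\varrho[\cdot]$. The functional $\int f(\sigma)$ is strictly convex, and it is lower semicontinuous by Fatou's lemma. Since $\mathcal S$ is weakly compact, a unique minimizer $\sigma_0$ exists.

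For $\sigma\in\mathcal S$, let $\sigma_\epsilon=\sigma_0+\epsilon(\sigma-\sigma_0)$. Then $\sigma_\epsilon/\sigma_0=1+O(\epsilon)$ uniformly. By Lemma 3.4(i), also $\Lambda[\sigma_\epsilon]/\Lambda_0=1+O(\epsilon)$. The square in (3.12) is thus $O(\epsilon^2)$. Using convexity of $f$ and letting $\epsilon\downarrow0$, we find that $\sigma_0$ minimizes $\int[f(\sigma)+2\beta w\sigma_0\sigma]\,d\tau$ over $\mathcal S$.

The map $l\mapsto l\,\mathsf s(l)$ is continuous and onto $[0,\infty)$, and it is injective by Lemma 3.3. Define $l(\tau)$ by $l\,\mathsf s(l)=\beta w\sigma_0$. Lemma 3.3 gives $\sigma_0=\mathsf s(l)$ a.e., and hence $l=\beta w$. Substituting $\tau=\bar\mu(y)$ completes the proof. ∎

### 3.2. A Limit Theorem for Scheduled Policies

**Theorem 3.7.** *Let $\lambda$ be a schedule, let $a=\mathsf s(\lambda)^2$, and let $\mu_a$ have the density in the second formula of (3.9). Under $\pi[\lambda]$,*
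$$\sup_t\mathbb E|Z_t|^4<\infty,\qquad S_t/\sqrt t\xrightarrow{d}\mu_a,\qquad\frac1T\sum_{t<T}\mathbb Ec(Z_t)\to\int\mathsf j(\lambda(y))\,\mu_a(dy).$$

In particular, suppose $\mathsf s(\lambda)^2$ is the kernel of $\mu[\sigma]$. By Lemma 3.4(ii), $\pi[\lambda]$ then has limit law $\mu[\sigma]$ and cost $\int_0^1f(\sigma)\,d\tau$.

### 3.3. A Lower Bound for All Admissible Policies

An arbitrary policy need not be stationary or satisfy a Lindeberg condition, and its laws may oscillate forever. Averaging those laws over time does not preserve the constraint, because CVaR is concave under mixtures. We instead run a scheduled policy on the same noise and use its running risk as a dual certificate.

**Theorem 3.8.** *Let $\beta>0$ and $\phi\in\Phi$. Let $\lambda$ be the schedule of Proposition 3.6, and let $Z_t^*$ be the trajectory of $\pi[\lambda]$. Every admissible $\pi$ with $J(\pi)<\infty$ satisfies*
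$$J(\pi)+\beta\varrho_\infty(\pi)\ge d(\beta,\phi).$$
*If equality holds, then $T^{-1}\sum_{t<T}\mathbb E|Z_t-Z_t^*|^2\to0$.*

**Remark 3.9.** We have $d(\beta,\phi)\ge\beta\sigma_-\varrho_\phi(\mathcal N)$. Letting $\beta\to\infty$ shows that (2.3) is infeasible for $r<\sigma_-\varrho(\mathcal N)$. For $r\ge\sigma_+\varrho(\mathcal N)$, LQR is feasible. Thus (3.7) omits only one nontrivial level, its left endpoint.

### 3.4. Proofs of Theorems 3.7 and 3.8, and of Theorem 3.2

Write $\gamma_j=1/(j+1)$, $\Delta_j=S_{(j+1)^2}-S_{j^2}$ and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{j^2}]$. Block $j$ consists of the $2j+1$ times $j^2\le t<(j+1)^2$. Under any policy, $y_j=S_{j^2}/j$ obeys
$$y_{j+1}=(1-\gamma_j)y_j+\gamma_j\Delta_j,\qquad\mathbb E_j\Delta_j=0.\tag{3.13}$$

*Proof of Theorem 3.7.* **Step 1: block estimates.** The multipliers used lie in a compact interval. On that interval, $\|(A+BK_l)^k\|\le k_0\theta^k$ for some $k_0$ and $\theta<1$. Within block $j$ we therefore have $\|X_{j^2+k}\|_4\le k_1(\theta^k\|X_{j^2}\|_4+1)$. Since the block lengths grow, $\sup_t\|Z_t\|_4<\infty$. In particular, $\sup_j\|y_j\|_2<\infty$.

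Within a block, the conditional first and second moments approach their stationary values geometrically. Hence
$$\begin{aligned}\mathbb E_j\Delta_j^2&=(2j+1)\,a(y_j)+O(1+|X_{j^2}|^2),\\ \mathbb E_j\sum_{t\in\text{block }j}c(Z_t)&=(2j+1)\,\mathsf j(\lambda(y_j))+O(1+|X_{j^2}|^2).\end{aligned}\tag{3.14}$$

Split $\Delta_j$ according to the two terms of (2.1). The first part has fourth moment $O(j^2)$ by Burkholder's inequality. The second is a sum of $2j+1$ centered i.i.d. variables with finite variance. Its normalized square is uniformly integrable, by the central limit theorem and convergence of second moments. Therefore
$$\{\gamma_j\Delta_j^2\}_j\text{ is uniformly integrable.}\tag{3.15}$$

**Step 2: the limiting diffusion.** The function $a$ is Lipschitz, bounded and bounded away from zero. So
$$dY_s=-Y_s\,ds+\sqrt{2a(Y_s)}\,d\mathsf B_s\tag{3.16}$$
is well posed. Its normalized speed measure is $\mu_a$, which is therefore invariant. For two solutions driven by the same Brownian motion, $e^s(Y_s-Y_s')$ is a martingale, and it keeps its sign by pathwise uniqueness. Thus
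$$\mathbb E|Y_s-Y_s'|=e^{-s}\,\mathbb E|Y_0-Y_0'|.\tag{3.17}$$

**Step 3: convergence.** We use the following case of [7, Chapter 7, Theorem 4.1]. Let $Y^n,\mathcal B^n,\mathcal A^n$ be càdlàg, with $\mathcal A^n$ nondecreasing. Suppose that $Y^n-\mathcal B^n$ and $(Y^n-\mathcal B^n)^2-\mathcal A^n$ are martingales, that $Y^n_0$ converges in law, and that on bounded time intervals:

- the largest jumps of $Y^n$ and $\mathcal B^n$ tend to zero in $L^2$, and that of $\mathcal A^n$ tends to zero in $L^1$;
- $\mathcal B^n_s+\int_0^sY^n$ and $\mathcal A^n_s-\int_0^s2a(Y^n)$ tend to zero uniformly in probability.

Then $Y^n$ converges in law to a solution of (3.16).

Fix $L>1$ and any sequence $j_n\to\infty$. Let $i_n=\lceil j_n/L\rceil$, and pass to a subsequence along which $y_{i_n}$ converges in law. Let $Y^n$ take the values $y_j$, $j\ge i_n$, in order, holding $y_j$ for a time $\gamma_j$. Give $\mathcal B^n$ the jumps $-\gamma_jy_j$ and $\mathcal A^n$ the jumps $\gamma_j^2\mathbb E_j\Delta_j^2$.

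On a bounded time interval $\sum_j\gamma_j$ is bounded. So (3.15) gives, for every $\epsilon>0$,
$$\mathbb E\max_j\gamma_j^2\Delta_j^2\le\epsilon+\sum_j\gamma_j\,\mathbb E[\gamma_j\Delta_j^2;\ \gamma_j\Delta_j^2>\epsilon/\gamma_j]=\epsilon+o(1).$$
The remaining hypotheses follow from (3.13), (3.14) and the moment bounds.

The index $j_n$ is reached at time $\log L+o(1)$, so $y_{j_n}\xrightarrow{d}Y_{\log L}$. By (3.17), this limit is within $O(1/L)$ of $\mu_a$ in the 1-Wasserstein distance. As $L$ and the sequence were arbitrary, $y_j\xrightarrow{d}\mu_a$.

Finally, $\|S_t/\sqrt t-y_j\|_2=O(j^{-1/2})$ within block $j$, which gives the limit of $S_t/\sqrt t$. The cost formula follows from (3.14) and $c\ge0$. ∎

*Proof of Theorem 3.8.* We may assume $\varrho_\infty(\pi)<\infty$. Let $\mu,a,\chi$ be as in Proposition 3.6, using the continuous version $a=\mathsf s(\lambda)^2$. Put $\psi=\beta\chi$ and $\zeta=\beta\,\phi\circ\bar\mu$. Then
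$$\psi'=\lambda,\qquad a\psi''-y\psi'=\psi-\zeta.\tag{3.18}$$
Define $\psi''$ everywhere by this equation. It is bounded, and continuous outside a countable set.

Stars refer to $\pi[\lambda]$, run on the same noise as $\pi$. By Theorem 3.7, $y_j^*\xrightarrow{d}\mu$ and $J(\pi[\lambda])+\beta\varrho_\phi(\mu)=d(\beta,\phi)$. Put $\tilde y_j=y_j-y_j^*$ and $\tilde\Delta_j=\Delta_j-\Delta_j^*$.

Let $\bar c_j$, $\bar c_j^*$ and $D_j$ be the averages over $t<j^2$ of $\mathbb Ec(Z_t)$, $\mathbb Ec(Z_t^*)$ and $\mathbb Ec(Z_t-Z_t^*)$. All three sequences are bounded. Define
$$\Gamma_j=\bar c_j-\bar c_j^*-D_j,\qquad M_j=\mathbb E[\tilde y_j\psi(y_j^*)],$$
$$\mathcal R_j=\mathbb E[\tilde y_j\zeta(y_j^*)],\qquad H_j=\gamma_j^2\,\mathbb E[\lambda(y_j^*)\tilde\Delta_j\Delta_j^*].$$
By (2.1) and orthogonality of martingale increments, $\mathbb E\tilde y_j^2=O(D_j)$. Also, $\Gamma_j$ is an average of a bilinear form in $Z_t^*$ and $Z_t-Z_t^*$. Cauchy–Schwarz gives
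$$|M_j|+|\Gamma_j|=O\big(\sqrt{D_j}\big).\tag{3.19}$$
Call a sequence $e_j$ *negligible* if $\sum_{i\le j\le Li}|e_j|\to0$ as $i\to\infty$, for each fixed $L$.

**Step 1: increments of $\Gamma_j$.** Apply (3.8) throughout block $j$, with the $\mathcal F_{j^2}$-measurable multiplier $\lambda(y_j^*)$. Since $X_{t+1}-X_{t+1}^*=\hat Z_t-\hat Z_t^*$, the expectations on the right telescope. The boundary terms are $O(1+\|X_{j^2}\|_2+\|X_{(j+1)^2}\|_2)$. Moreover,
$$\mathbb E_j[\tilde\Delta_j\Delta_j^*]=\mathbb E_j\sum_{t\in\text{block }j}[v(Z_t,Z_t^*)-v(Z_t^*)].$$
It follows that
$$\Gamma_{j+1}=(1-\gamma_j)^2\,\Gamma_j-2H_j+\gamma_j^2\,O\big(1+\|X_{j^2}\|_2+\|X_{(j+1)^2}\|_2\big).$$
Finite cost and Cauchy–Schwarz give $\sum_{j\le n}\|X_{j^2}\|_2=O(n^{3/2})$. Hence
$$\tfrac12(\Gamma_{j+1}-\Gamma_j)=-\gamma_j\Gamma_j-H_j+\text{negligible}.\tag{3.20}$$

**Step 2: two expansions.** We claim that
$$\mathbb E_j\psi(y_{j+1}^*)=\psi(y_j^*)+\gamma_j(\psi-\zeta)(y_j^*)+\gamma_je_j,\qquad\|e_j\|_2\to0.\tag{3.21}$$
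Let $y_j^\circ=(1-\gamma_j)y_j^*$. The function $y\psi'(y)$ is bounded and continuous, and $(y_j^*)$ is tight. So
$$\gamma_j^{-1}[\psi(y_j^\circ)-\psi(y_j^*)]+y_j^*\psi'(y_j^*)$$
is bounded and tends to zero in probability, hence in $L^2$.

Next, Taylor's formula with integral remainder gives
$$\psi(y_{j+1}^*)=\psi(y_j^\circ)+\gamma_j\psi'(y_j^\circ)\Delta_j^*+\gamma_j^2(\Delta_j^*)^2\big[\tfrac12\psi''(y_j^*)+r_j\big].$$
The remainders $r_j$ are uniformly bounded. They tend to zero in probability by the continuous mapping theorem, because $\gamma_j\Delta_j^*\to0$ in probability and $\mu$ has no atoms.

By (3.15), $\mathbb E_j[\gamma_j(\Delta_j^*)^2|r_j|]\to0$ in $L^1$. By (3.14), this variable is $O(1+\gamma_j|X_{j^2}^*|^2)$, and $\gamma_j|X_{j^2}^*|^2\to0$ in $L^2$. It therefore tends to zero in $L^2$ as well. Similarly, $\gamma_j\mathbb E_j(\Delta_j^*)^2-2a(y_j^*)\to0$ in $L^2$. Together with (3.18), this proves (3.21).

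At first order we also have
$$\psi(y_{j+1}^*)=\psi(y_j^\circ)+\gamma_j\Delta_j^*[\lambda(y_j^*)+r_j'],$$
with $r_j'$ bounded and tending to zero in probability. By (3.15), $\|\Delta_j^*r_j'\|_2=o(\gamma_j^{-1/2})$. Since $\mathbb E_j\tilde\Delta_j=0$,
$$\gamma_j\,\mathbb E[\tilde\Delta_j\psi(y_{j+1}^*)]=H_j+o\big(\gamma_j+\gamma_j^2\,\mathbb E\tilde\Delta_j^2\big).\tag{3.22}$$
This error is negligible, because $\sum_{j\le n}\mathbb E\tilde\Delta_j^2=O(n^2)$.

**Step 3: cancellation.** The sequence $\tilde y_j$ is bounded in $L^2$ and satisfies (3.13) with $\tilde\Delta_j$. So (3.21) and (3.22) yield
$$M_{j+1}-M_j=-\gamma_j\mathcal R_j+H_j+\text{negligible}.$$
Adding (3.20) cancels $H_j$. Summing, we obtain
$$\sum_{j=i}^{k-1}\gamma_jD_j=\sum_{j=i}^{k-1}\gamma_j(\bar c_j-\bar c_j^*+\mathcal R_j)+\Big[M_j+\tfrac12\Gamma_j\Big]_{j=i}^{j=k}+o(1)\tag{3.23}$$
as $i\to\infty$, uniformly over $i\le k\le Li$ for fixed $L$.

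Let $(Y,Y^*)$ be any joint limit in law of $(y_j,y_j^*)$. Then $\bar\mu(Y^*)$ is uniform on $(0,1)$. The Hardy–Littlewood rearrangement inequality gives $\mathbb E[Y\zeta(Y^*)]\le\beta\varrho_\infty(\pi)$, while $\mathbb E[Y^*\zeta(Y^*)]=\beta\varrho_\phi(\mu)$. The expectations pass to the limit, because $\zeta$ is bounded and $\mu$-a.e. continuous and $y_j,y_j^*$ are bounded in $L^2$. Therefore
$$\limsup_j(\bar c_j-\bar c_j^*+\mathcal R_j)\le\varepsilon:=J(\pi)+\beta\varrho_\infty(\pi)-d(\beta,\phi).$$
By (3.19) and (3.23), there is a constant $k_2$, independent of $L$, such that
$$0\le\sum_{j=i}^{k-1}\gamma_jD_j\le\varepsilon\log(k/i)+k_2\big(\sqrt{D_i}+\sqrt{D_k}\big)+o(1).\tag{3.24}$$
Take $k=\lfloor Li\rfloor$, let $i\to\infty$, and then let $L\to\infty$. Since $D_j$ is bounded, $\varepsilon\ge0$.

**Step 4: the equality case.** Suppose $\varepsilon=0$. For large $i$, the sum in (3.24) is bounded by a constant independent of $L$. So for large $n$ there are $i\in[n/L,n]$ and $k\in[2n,2Ln]$ with $D_i,D_k=O(1/\log L)$.

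Apply (3.24) to this pair. Since $j^2D_j$ is nondecreasing, $D_j\ge D_n/4$ for $n\le j\le2n$. We obtain $\limsup_nD_n=O((\log L)^{-1/2})$. Hence $D_n\to0$, and the claim follows because $c$ is positive definite. ∎

*Proof of Theorem 3.2.* **Duality for the program.** By Proposition 3.6, (3.5) is convex. A constant profile slightly above $\sigma_-$ is strictly feasible and has finite objective. Weak compactness and strict convexity give a unique minimizer $\sigma^*$. Slater's condition gives $\beta\ge0$ with
$$P(r)+\beta r=\min_{\sigma\in\mathcal S}\ \sup_{\phi\in\Phi}\Big\{\int f(\sigma)+\beta\varrho_\phi[\sigma]\Big\}.$$
If $\beta=0$, then $\sigma^*\equiv\sigma_+$, which is infeasible. So $\beta>0$.

This minimum and those in (3.6) may be restricted to the weakly compact convex set where $\int f(\sigma)\le J_{\rm LQR}+\beta\sigma_+\varrho(\mathcal N)$. On that set the expression in braces is finite, convex and lower semicontinuous in $\sigma$, and affine in $\phi$. Under these conditions Fan's minimax theorem [8] exchanges the minimum and the supremum:
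$$P(r)+\beta r=\sup_{\phi\in\Phi}d(\beta,\phi).\tag{3.25}$$
Theorem 3.8 now gives, for every policy of finite cost,
$$J(\pi)+\beta(\varrho_\infty(\pi)-r)\ge P(r).\tag{3.26}$$
In particular, $V(r)\ge P(r)$.

**Achievability.** Take $r'<r$ in the range (3.7), and let $\sigma$ be optimal at level $r'$. Choose $\epsilon>0$ with $(1+\epsilon)r'<r$ and $s_\epsilon:=(1+\epsilon)\sigma_-<\sigma_+$. Let $\sigma_1=\max(\sigma,s_\epsilon)$ on $[\delta,1-\delta]$ and $\sigma_1=s_\epsilon$ elsewhere. Then $\sigma_1\le(1+\epsilon)\sigma$, so
$$\varrho[\sigma_1]<r,\qquad\int f(\sigma_1)\le P(r')+2\delta f(s_\epsilon).$$

The function $\mathsf s^{-1}(\sigma_1)$ is bounded, and constant near both endpoints. Mollify it to obtain a smooth function $l$ with the same properties. For a fine enough mollification, $\sigma_2=\mathsf s(l)$ is feasible by (3.10), and its objective is arbitrarily close to that of $\sigma_1$.

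The law $\mu=\mu[\sigma_2]$ has a bounded density, so $l\circ\bar\mu$ is a schedule. By Theorem 3.7, its policy has limit law $\mu$ and cost $\int f(\sigma_2)$. Letting $\delta\to0$ gives $V(r)\le P(r')$. The function $P$ is convex and finite on (3.7), hence continuous. So $V(r)=P(r)$, which proves (i). Together with (3.26), this proves (ii).

**Bounded spectrum.** Replace $\Phi$ by its $L^1$ closure. This leaves $\varrho$ unchanged, and the closure is compact by Helly's theorem. The function $d(\beta,\cdot)$ is an infimum of continuous functions, so it attains its supremum at some $\phi^*$. By (3.25),
$$d(\beta,\phi^*)=P(r)+\beta r\ge\int f(\sigma^*)+\beta\varrho_{\phi^*}[\sigma^*].$$
Thus $\sigma^*$ is the minimizer in Proposition 3.6 for $(\beta,\phi^*)$, and $\lambda^*=\beta\chi'$ is a schedule. By Theorem 3.7, $\pi[\lambda^*]$ has limit law $\mu^*$ and is optimal.

Since $y\lambda^*(y)$ is bounded, the kernel of $\mu^*$ tends to $\sigma_+^2$ at infinity. By (3.9), the kernel of a centered Gaussian is constant and equal to its variance. So if $\mu^*$ were Gaussian, its risk would be $\sigma_+\varrho(\mathcal N)>r$. This proves (iii).

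Every optimal policy gives equality in Theorem 3.8 for $(\beta,\phi^*)$. This proves the first claim of (iv). By (2.1), $\mathbb E(S_t-S_t^*)^2/t\to0$, which proves the second. ∎

## 4. The Price of Affine Policies

Consider a stabilizing affine policy, and let $\bar v$ be the stationary mean of $v$. The central limit theorem for stationary ergodic martingale differences [9], together with geometric decay of the initial condition, shows that $C_\infty$ is normal with variance $\bar v$. Both the asymptotic variance and the asymptotic conditional variance defined in [14] equal $\bar v$.

The policy is feasible exactly when $\bar v\le\sigma_r^2$, where $\sigma_r=r/\varrho(\mathcal N)$. By (3.1), the best feasible affine policy is $\pi_\lambda$ with $\mathsf s(\lambda)=\sigma_r$. Hence
$$V_{\rm aff}(r)=f(\sigma_r).$$
Affine synthesis is therefore the restriction of (3.5) to constant profiles.

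### 4.1. Strict Suboptimality

**Theorem 4.1.** *Under the hypotheses of Theorem 3.2, $V(r)<V_{\rm aff}(r)$.*

*Proof.* Let $\sigma=s$ on $(0,1-\epsilon)$ and $\sigma=\sigma_+$ elsewhere. This profile uses LQR on the most favorable $\epsilon$-fraction of outcomes. Since $(1-\tau)/I(\tau)\to0$ as $\tau\to1$, (3.10) gives
$$\varrho[\sigma]\le s\,\varrho(\mathcal N)+o(\epsilon),$$
uniformly in $s\in[\sigma_-,\sigma_+]$. So $\sigma$ is feasible for some $s=\sigma_r-o(\epsilon)$. As $f$ is Lipschitz near $\sigma_r$,
$$V(r)\le(1-\epsilon)f(s)+\epsilon J_{\rm LQR}=f(\sigma_r)-\epsilon\,[f(\sigma_r)-J_{\rm LQR}]+o(\epsilon).$$
The bracket is positive, and the claim follows for small $\epsilon$. ∎

### 4.2. The Exact Exponent for CVaR

**Theorem 4.2.** *Suppose Assumptions 2.1 and 3.1 hold, and fix $\bar\sigma\in(\sigma_-,\sigma_+)$. Let $V_\alpha$ be the value of (2.3) for $\varrho=\mathrm{CVaR}_\alpha$ and $r=\bar\sigma\,\mathrm{CVaR}_\alpha(\mathcal N)$. The best affine policy pays the premium $f(\bar\sigma)-J_{\rm LQR}>0$ for every $\alpha\in(0,1)$. In contrast, as $\alpha\to0$,*
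$$V_\alpha-J_{\rm LQR}=\alpha^{\kappa+o(1)},\qquad\kappa=\frac{\bar\sigma^2-\sigma_-^2}{\sigma_+^2-\sigma_-^2}.$$

*Proof.* For $\sigma\in\mathcal S$, put $\Lambda=\Lambda[\sigma]$, $m(s)=e^s\Lambda(e^{-s})$ and $q(s)=\Lambda'(e^{-s})$. Then $m$ is increasing, and (3.3) becomes $q'(s)=\sigma(e^{-s})^2/m(s)$. Since $m(s)=\int_0^\infty e^{-x}q(s+x)\,dx$,
$$0\le m(s)-q(s)=\int_0^\infty e^{-x}q'(s+x)\,dx\le\sigma_+^2/m(s).$$
The bounds $\sigma_-I\le\Lambda\le\sigma_+I$ show that $m(s)^2$ is of order $s$ for $s\ge1$. On that range,
$$(q^2)'=2\sigma(e^{-s})^2+O(1/s),\qquad m^2-q^2=O(1).$$
With $L=\log(1/\alpha)$, we obtain, uniformly over $\mathcal S$,
$$\mathrm{CVaR}_\alpha(\mu[\sigma])^2=2\int_0^L\sigma(e^{-s})^2\,ds+O(\log L).\tag{4.1}$$
In particular, $r^2=2\bar\sigma^2L+O(\log L)$.

For the upper bound, fix $0<\kappa'<\kappa$. Choose $s_1\in(\sigma_-,\sigma_+)$ with $\kappa'\sigma_+^2+(1-\kappa')s_1^2<\bar\sigma^2$. Take $\sigma=s_1$ on $(0,\alpha^{\kappa'})$ and $\sigma=\sigma_+$ elsewhere. By (4.1), this profile is feasible for small $\alpha$. Its premium is $\alpha^{\kappa'}[f(s_1)-J_{\rm LQR}]$.

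For the lower bound, fix $\kappa<\kappa'<1$ and let $\sigma$ be feasible. By (4.1) and $\sigma\ge\sigma_-$,
$$\frac1{\kappa'L}\int_0^{\kappa'L}\sigma(e^{-s})^2\,ds\le\sigma_-^2+\frac{\kappa}{\kappa'}(\sigma_+^2-\sigma_-^2)+o(1).$$
For small $\alpha$, the right side is at most $s_2^2$ for a fixed $s_2<\sigma_+$. Since $f$ is convex and decreasing, Jensen's inequality gives
$$\int_0^1[f(\sigma)-J_{\rm LQR}]\,d\tau\ge\alpha^{\kappa'}\int_0^{\kappa'L}[f(\sigma(e^{-s}))-J_{\rm LQR}]\,ds\ge\alpha^{\kappa'}\kappa'L\,[f(s_2)-J_{\rm LQR}].$$
Apply Theorem 3.2(i) and let $\kappa'\to\kappa$ in both bounds. ∎

For example, take a scalar plant with $A=B=Q^c=1$ and symmetric unit-variance noise satisfying Assumption 2.1. Let $\theta\in(0,1)$ be its LQR closed-loop pole. Then $\sigma_-^2=\mathbb E\xi^4-1$ and $\sigma_+^2=\sigma_-^2+4\theta^2/(1-\theta^2)$, so Assumption 3.1 holds and $\kappa$ is explicit.

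## 5. The Algorithm

For $\varrho=\mathrm{CVaR}_\alpha$, Theorem 3.2(iii) gives the following synthesis. The plant dimension enters the convex program only through the scalar function $f$.

**Algorithm 5.1 (CVaR-constrained ergodic-risk LQR).**

1. Compute $\pi_\lambda$, $\mathsf j(\lambda)$ and $\mathsf s(\lambda)$ from the Riccati and Lyapunov equations.
2. Solve (3.5) for $\sigma^*$, and set $\lambda^*=\mathsf s^{-1}\circ\sigma^*\circ\bar\mu^*$.
3. Online, update $S_t$ using (2.1), with $\xi_t=X_t-AX_{t-1}-BU_{t-1}$.
4. At time $j^2$, select $\pi_{\lambda^*(y_j)}$ as in (3.2) and use it until time $(j+1)^2$.

**Proposition 5.2.** *Under the hypotheses of Theorem 3.2 with $\varrho=\mathrm{CVaR}_\alpha$, let $q=q_{\mu^*}(\alpha)$. Then $\lambda^*=\psi'$, where $\psi$ is bounded and solves*
$$\mathsf s(\psi')^2\,\psi''=\psi+y\psi'-\frac\beta\alpha\mathbf 1_{\{y>q\}}.\tag{5.1}$$
*The schedule $\lambda^*$ is nondecreasing on $(-\infty,q]$, nonincreasing on $[q,\infty)$, and tends to zero at $\pm\infty$.*

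*Proof.* Equation (5.1) is (3.18), and the limits follow from Lemma 3.5. Away from $q$, (5.1) shows that $\lambda^*$ is smooth. Differentiating it, with $a=\mathsf s(\lambda^*)^2$, gives
$$\big(a\,(\lambda^*)'\big)'=2\lambda^*+y\,(\lambda^*)'.$$
At a critical point where $\lambda^*>0$, the second derivative is therefore positive. So $\lambda^*$ has no positive local maximum away from $q$. As it is nonnegative and vanishes at infinity, the monotonicity follows. ∎

## 6. Conclusions and Future Directions

For quadratic risk functionals of the state, a coherent ergodic-risk constraint in the range (3.7) is strictly cheaper to meet than its Gaussian variance surrogate. The exact cost is the value of a convex program. For measures with bounded spectrum, the optimal controller schedules the known Riccati policies on one scalar statistic. The only moment assumption on the noise is a finite fourth moment.

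Our results are asymptotic and assume a known model. We have not shown that the optimum is attained when the spectrum is unbounded. Input-dependent risk functionals, several simultaneous risk functionals, and finite-time rates are also left for future work.

## Appendix A. Proofs of Lemmas 3.3, 3.4 and 3.5

*Proof of Lemma 3.3.* Differentiate (3.1) at $z^*$ in the direction $z-z^*$. The derivative of the right side is zero. The derivative of $c$ is $c(z)-c(z^*)-c(z-z^*)$. Since (2.1) is affine in $z$, the derivative of $v$ is $2[v(z,z^*)-v(z^*)]$. This gives (3.8).

Now let $Z^*$ and $Z$ be the stationary trajectories of $\pi_\lambda$ and $\pi_{\lambda'}$ on the same noise, with $\lambda'\ne\lambda$. The right side of (3.8) has mean zero. Cauchy–Schwarz gives $\mathbb Ev(Z,Z^*)\le\mathsf s(\lambda')\mathsf s(\lambda)$. Also $\mathbb Ec(Z-Z^*)>0$, because $\mathsf s(\lambda')\ne\mathsf s(\lambda)$. Therefore
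$$f(\mathsf s(\lambda'))>f(\mathsf s(\lambda))-2\lambda\mathsf s(\lambda)\,[\mathsf s(\lambda')-\mathsf s(\lambda)].$$
So $f$ has a strict supporting line at every point of $(\sigma_-,\sigma_+]$, with slope zero at $\sigma_+$. The remaining claims follow. ∎

*Proof of Lemma 3.4.* (i) We first prove a comparison principle. Suppose $\Lambda$ solves (3.3) and $-\tilde\Lambda\tilde\Lambda''\ge\sigma^2$. On a component of $\{\tilde\Lambda<\Lambda\}$,
$$-(\tilde\Lambda-\Lambda)''\ge\sigma^2(1/\tilde\Lambda-1/\Lambda)\ge0.$$
So $\tilde\Lambda-\Lambda$ is concave there and vanishes at both ends, which is a contradiction. Hence $\Lambda\le\tilde\Lambda$. This gives uniqueness and monotonicity. Homogeneity and $\Lambda[1]=I$ follow by substitution.

For existence, let $0<s_1\le\sigma\le s_2$, and define
$$\mathcal Gh(\tau)=\int_0^1(\min(\tau,\tau')-\tau\tau')\,h(\tau')\,d\tau'.$$
Then $\mathcal G(1/I)=I$. The concave functions between $0$ and $(s_2^2/s_1)I$ form a compact convex subset of $C[0,1]$. The map
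$$\Lambda\mapsto\mathcal G\big(\sigma^2/\max(\Lambda,s_1I)\big)$$
sends this set into itself, and it is continuous by dominated convergence. Schauder's theorem gives a fixed point $\Lambda$.

On a component of $\{\Lambda<s_1I\}$ we would have $-\Lambda''\ge s_1/I=-(s_1I)''$, which is impossible by the same concavity argument. So $\Lambda\ge s_1I$, and $\Lambda$ solves (3.3).

(ii) By (3.3) and $\Lambda\ge s_1I$, the function $\Lambda'$ is a decreasing, locally bi-Lipschitz bijection from $(0,1)$ onto $\mathbb R$. Its inverse is $\bar\mu$. At $\tau=\bar\mu(y)$ we have
$$p(y)=-1/\Lambda''(\tau)=\Lambda(\tau)/\sigma(\tau)^2,\qquad\Lambda(\tau)=\int_y^\infty y'p(y')\,dy'.$$
So $p$ is bounded and positive, and the first identity in (3.9) holds. It implies $(ap)'=-(y/a)\,ap$, which integrates to the second.

(iii) Let $\Lambda=\Lambda[\sigma]$ and $h=\mathcal G\big((\tilde\sigma^2-\sigma^2)^+/(\sigma_-I)\big)$. Since $\Lambda\ge\sigma_-I$,
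$$-(\Lambda+h)(\Lambda+h)''\ge\sigma^2+(\tilde\sigma^2-\sigma^2)^+\ge\tilde\sigma^2.$$
By comparison, $\Lambda[\tilde\sigma]\le\Lambda+h$. The kernel of $\mathcal G$ is at most $\tau(1-\tau')$, so $h(\tau)/\tau$ is at most the last term in (3.10). The claim follows from (3.4) and $\int_{(0,1)}\tau\,d(-\phi)\le1$. ∎

*Proof of Lemma 3.5.* Write $\zeta=\phi\circ\bar\mu$, which is nondecreasing, and $\omega=ap$, so that $\omega'=-yp$. Minimize
$$\int\big[a(\chi')^2+(\chi-\zeta)^2\big]\,d\mu$$
over the Hilbert space of locally absolutely continuous $\chi$ with $\chi,\chi'\in L^2(\mu)$. The minimizer exists and is unique. Truncating it to $[0,\|\phi\|_\infty]$ does not increase the objective, so it takes values in that interval.

The Euler–Lagrange equation is
$$(\omega\chi')'=(\chi-\zeta)\,p,$$
which is (3.11). Its right side is integrable, so $\omega\chi'$ has limits at $\pm\infty$. Both limits vanish, because $\omega$ is bounded and $\int(\omega\chi')^2/\omega\,dy<\infty$.

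For $y>0$, it follows from (3.9) that
$$|\omega\chi'|(y)\le\|\phi\|_\infty\,\bar\mu(y)\le\|\phi\|_\infty\,\omega(y)/y.$$
The case $y<0$ is symmetric. Thus $|y\chi'|\le\|\phi\|_\infty$. By (3.11), $\chi''$ is bounded, and hence so is $\chi'$.

Suppose $\chi'<0$ on a maximal open interval. There $\chi-\zeta$ is decreasing, so $(\omega\chi')'$ can change sign only from positive to negative. Since $\omega\chi'$ vanishes at both ends of the interval, it is nonnegative on it. This is a contradiction, so $\chi'\ge0$.

Finally, change variables by $y=\Lambda_0'(\tau)$, and put $\tilde\chi=\chi\circ\Lambda_0'$. Then $\omega\chi'=\Lambda_0w$, and
$$(\Lambda_0w)'=\phi-\tilde\chi,\qquad\tilde\chi'=-w\sigma_0^2/\Lambda_0.$$
Integration by parts gives
$$\varrho_\phi[\sigma]=\int_0^1\big[(\Lambda_0w)'+\tilde\chi\big]\Lambda'\,d\tau=\int_0^1w\Big[\sigma^2\frac{\Lambda_0}{\Lambda}+\sigma_0^2\frac{\Lambda}{\Lambda_0}\Big]d\tau.$$
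The boundary terms vanish. Indeed, $w$ and $\tilde\chi$ are bounded, $\Lambda$ and $\Lambda_0$ are $O(I)$, concavity gives $|\Lambda'|\le\Lambda/\min(\tau,1-\tau)$, and $I(\tau)^2/\tau\to0$ as $\tau\to0$. Completing the square yields (3.12). ∎
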